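# A Sharp Threshold for the Proximity Tolerance in the Long-Step Variant of Renegar's Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long-step method of den Hertog, Roos, and Terlaky minimizes Renegar's potential function by exact Newton linesearches until the Newton decrement is at most $\epsilon$. It then moves the lower bound a fraction $\theta$ of the way to the current objective value. We show that, from a centered start, its accuracy guarantee and iteration bounds hold for every fixed $\epsilon\le1$, and that the accuracy guarantee fails for every $\epsilon>1$.

The counterexamples use Renegar's weight $q=n$, where $n$ is the number of constraints, and start exactly on the central path. For every fixed $\theta$ and $\epsilon>1$, there are problems in two variables on which the error exceeds $1/n$ during $\Omega(n/\ln^2n)$ updates, while the quantity in the stopping test decreases geometrically. For $\theta>9/10$ and $\epsilon>\sqrt{2-\theta}$, there is a problem in three variables on which the iterates converge to a nonoptimal vertex.

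## 1. INTRODUCTION

Renegar [11] proved that a linear program can be solved in $O(\sqrt nL)$ Newton steps by staying very close to the central path. Long-step methods, such as those of Roos and Vial [12] and Gonzaga [3], leave the path after each parameter update and return to it by linesearches. They need a test that decides when the return is complete.

Den Hertog, Roos, and Terlaky [5] gave such a method for the potential function
$$f(y,z)=-q\ln(b^Ty-z)-\sum_{i=1}^n\ln s_i(y),$$
where $z$ is a lower bound for the optimal value $z^*$. Their test accepts $y$ when the Newton decrement is at most $\epsilon$, and $z$ is then increased by $\theta(b^Ty-z)$. For one particular tolerance smaller than 1, they showed that accepted points satisfy
$$z^*-z\le\frac{q+n}{q-\sqrt q}\,(b^Ty-z).\tag{1}$$
We call (1) the *accuracy guarantee*. It justifies the stopping test and gives linear convergence. With $q=n$, they obtained $O(\sqrt nL)$ iterations for $\theta$ of order $1/\sqrt n$, and $O(nL)$ iterations for fixed $\theta$.

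Their analysis suggests a way to improve the second bound. An update raises $f$ by $O(n)$, and each linesearch lowers it by at least $\epsilon-\ln(1+\epsilon)$. For $\epsilon\ge1$ an update therefore costs only $O(n/\epsilon)$ linesearches on average. So one would like to know how large $\epsilon$ may be.

It is classical that a decrement below 1 certifies proximity to a minimizer, and the function $-\ln s$ shows that this constant is best possible [9]. That fact concerns arbitrary points, and it does not settle our question. The misleading points lie very close to a facet, and the Newton direction points away from that facet. An algorithm started on the central path might never meet such points, or might leave them at once.

In this paper we prove that the threshold for the algorithm is nevertheless exactly 1.

- For every fixed $\epsilon\le1$, the guarantee (1) and both iteration bounds hold from a centered start (Theorem 1).
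- For every fixed $\theta\in(0,1)$ and every $\epsilon>1$, the guarantee (1) can fail by a factor $\exp(\Omega(n/\ln^2n))$. Accuracy $1/n$ then takes $\Omega(n/\ln^2n)$ updates instead of $O(\ln n)$ (Theorem 2).
- For $9/10<\theta<1$ and $\epsilon>\sqrt{2-\theta}$, the iterates can converge to a nonoptimal vertex, from an open set of starting points (Theorem 3). Every $\epsilon>1$ is covered when $\theta$ is close enough to 1.

Both examples have $q=n$, a bounded feasible region, and an exactly centered start.

The closest earlier results that we know concern other methods. For affine scaling, Hall and Vanderbei [4] showed that the step fraction $2/3$ is sharp for convergence of the dual estimates, and Mascarenhas [7] obtained convergence to a nonoptimal vertex with step fraction $0.999$. Affine scaling has no centering test, whereas our iterates pass one before every update. The lower bounds in [1, 2, 13] concern methods that remain in a neighborhood of the central path.

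We borrow several ideas. Trajectories that follow the boundary were studied by Megiddo and Shub [8], and Powell [10] used a polygon to obstruct the linesearches of Karmarkar's algorithm. Repeated constraints are used as in [2]. A symmetric zigzag into a degenerate vertex occurs in [7]. Tsuchiya and Monteiro [14] interpret affine scaling steps in a cone as Newton steps in a cross section.

Section 2 recalls the algorithm, and Section 3 contains preliminary lemmas. Section 4 treats $\epsilon\le1$. The two examples are given in Sections 5 and 6, and Section 7 discusses their scope.

**NOTATION.** Superscripts number iterates. A variable used as a subscript of a function denotes a partial derivative. The symbol $\Theta(a)$ denotes a positive quantity between two positive constant multiples of $a$.

## 2. THE ALGORITHM

Consider the problem
$$(D)\qquad\max\{b^Ty:\ s_i(y)\ge0,\ i=1,\dots,n\},$$
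where the $s_i$ are affine. We assume that a strictly feasible point exists and that the optimal set is nonempty and bounded. For integer data, $L$ is the input length.

Let $q\ge2$ be an integer. For $z<z^*$, the function $f(\cdot,z)$ has a unique minimizer $y(z)$, the *center*. With $H$ the Hessian of $f(\cdot,z)$, the Newton direction and the Newton decrement are
$$p=-H^{-1}\nabla f,\qquad\lambda=(p^THp)^{1/2}=\max_{d\ne0}\frac{|d^T\nabla f|}{(d^THd)^{1/2}}.$$

The algorithm of [5] has parameters $\theta\in(0,1)$, $\epsilon>0$, and $t$. It starts from a pair $(y^0,z^0)$ with $\lambda\le\epsilon$, and repeats two steps as long as $b^Ty-z>2^{-t}$:

1. While $\lambda>\epsilon$, replace $y$ by the minimizer of $f(\cdot,z)$ on the ray from $y$ in the direction $p$.
2. Replace $z$ by $z+\theta(b^Ty-z)$.

The pairs that enter step 2 are called *accepted*. They are denoted $(y^j,z^j)$, $j\ge0$, and we put $u^j=b^Ty^j-z^j$. The parameter $t$ only determines where this sequence is cut off, so we study the whole sequence.

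We use one result from [5], its Lemma 1: a linesearch from a point with decrement $\lambda$ lowers $f$ by at least
$$\lambda-\ln(1+\lambda).\tag{2}$$

## 3. PRELIMINARY LEMMAS

The four lemmas of this section have the following roles:

- Lemma 1 extends (1) to all decrements up to 1;
- Lemma 2 bounds the effect of an update in the same range;
- Lemma 3 reduces large tolerances to small ones;
- Lemma 4 constructs a trapping region for a planar Newton iteration.

Put $s_i(y)=b^Ty-z$ for $n<i\le n+q$, and let $v_i=s_i(y+p)/s_i(y)-1$. Then $\lambda^2=\sum v_i^2$, where sums run over all $n+q$ indices. For any point $\hat y$, with $r_i=s_i(\hat y)/s_i(y)$, the Newton equation gives
$$\sum v_i(r_i-1)=\sum(r_i-1).\tag{3}$$
We write $v_0$ and $r_0$ for the common values of $v_i$ and $r_i$ with $i>n$. The first lemma is a weak duality argument, closely related to [5, Theorem 3].

**LEMMA 1.** *If $\lambda\le1$, then (1) holds.*

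*Proof.* Taking $\hat y=y+p$ in (3) gives $\sum v_i=\lambda^2$. Thus (3) can be written as
$$\sum(1-v_i)r_i=n+q-\lambda^2.$$
Let $\hat y$ be optimal. All terms on the left are nonnegative, and $v_0\le1/\sqrt q$. Hence $(q-\sqrt q)r_0\le n+q$, which is (1). ∎

Define $\Psi(y,z)=f(y,z)-f(y(z),z)$. The bound on $\Psi$ used in [5] blows up as $\epsilon\to1$, so we bound the increase of $\Psi$ instead.

**LEMMA 2.** *If $\lambda\le1$ and $z'=z+\theta(b^Ty-z)$, then*
$$\Psi(y,z')-\Psi(y,z)\le2\theta\sqrt{q/3}+\frac{q\theta^2}{2(1-\theta)}.$$

*Proof.* Let $\hat y=y(z)$. The gradient vanishes there, so $\sum(1/r_i-1)=0$. Adding this to (3) gives
$$\sum v_i(r_i-1)=\sum\frac{(r_i-1)^2}{r_i}.$$
For $v\le1$ and $r>0$ we have
$$v(r-1)-\frac{(r-1)^2}r=2-v-(1-v)r-\frac1r\le(1-\sqrt{1-v})^2\le v^2.$$
Apply this for $i\le n$, and put $\omega=1-1/r_0$. We obtain
$$q(r_0-1)(\omega-v_0)\le1-qv_0^2.$$
If $\omega>\max\{0,v_0\}$, then $r_0-1\ge\omega$ yields
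$$1\ge q(\omega^2-\omega v_0+v_0^2)\ge\tfrac34q\omega^2.$$
Otherwise $\omega\le1/\sqrt q$. In both cases $\omega\le2/\sqrt{3q}$.

The function $f$ is jointly convex, and its gradient at $(\hat y,z)$ is $(0,q/(b^T\hat y-z))$. So the update raises its minimum over $y$ by at least $q\theta/r_0$. It raises $f(y,\cdot)$ by $-q\ln(1-\theta)$. Therefore $\Psi$ increases by at most
$$q\theta\omega+q\bigl(-\ln(1-\theta)-\theta\bigr),$$
and the lemma follows. ∎

**LEMMA 3.** *Repeat every constraint $W$ times and replace $q$ by $Wq$. The centers are unchanged, and the run with tolerance $\epsilon$ on the new problem equals the run with tolerance $\epsilon/\sqrt W$ on the old one.*

*Proof.* The potential is multiplied by $W$. This preserves minimizers and Newton directions, and multiplies $\lambda^2$ by $W$. ∎

For a logarithmic barrier $F$ in the plane, let $p_F$ and $\lambda_F$ be its Newton direction and decrement. Given $\alpha>0$, put
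$$T(\xi)=\xi+\alpha p_F(\xi).$$
Let $U(\xi)$ be the result of an exact linesearch on $F$ from $\xi$ along $p_F(\xi)$.

**LEMMA 4.** *Let $\alpha>10$ and $1+1/\alpha<\epsilon^2<4$. There exist a function*
$$F(\xi)=-\sum_{i=1}^m\ln(c_i+a_i^T\xi)$$
*with rational coefficients, and a compact set $K\subset\operatorname{dom}F$ with nonempty interior, such that:*

(a) *The affine functions include $\xi_1$, $\xi_2$, and $1\pm d(\xi_2-\xi_1)$ for some $d>0$. Moreover, $a_i^T(1,1)^T\ge0$ for all $i$.*

(b) *Every $\xi\in K$ satisfies*
$$\lambda_F(\xi)<\epsilon,\quad T(\xi)\in\operatorname{dom}F,\quad\lambda_F(T(\xi))>\epsilon,\quad U(T(\xi))\in\operatorname{int}K.$$

*Proof.* The set $K$ will have two parts, near $(0,1)$ and $(1,0)$. The map $T$ sends each part almost to the origin, and $U$ sends it on to the other part.

*The family of functions.* Let $\nu\ge4$ be the integer with $4\nu-6<\alpha\le4\nu-2$. Take $F(\xi)=F^0(\xi)+\psi(\xi_2-\xi_1)$, where
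$$F^0(\xi)=-\ln\bigl[\xi_1\xi_2(\xi_1+\mu\xi_2)(\mu\xi_1+\xi_2)(\xi_1+\xi_2)^{\nu-4}\bigr],$$
$$\psi(\tau)=-\sum_{l=1}^{\nu^2}\ln(1-d_l^2\tau^2).$$
Here $\mu\ge1$ and $0\le d_l<1$. With $\pi_l=2d_l^2/(1-d_l^2)$, we have
$$\psi'(1)=\sum\pi_l,\qquad\psi''(1)=\sum\pi_l+\sum\pi_l^2.$$
We impose $\sum\pi_l=\nu$. Then (a) holds, and $\sum\pi_l^2$ can take any value in $[1,\nu^2]$. Consequently the parameters
$$\Gamma=\nu-1+\psi''(1),\qquad X=2\nu-5+\mu+1/\mu$$
range independently over $[2\nu,\nu^2+2\nu-1]$ and $[2\nu-3,\infty)$. The point $(\alpha,\alpha/2)$ is interior to this range. We keep $(\Gamma,X)$ near it. All coefficients then stay in a compact set on which $d_l<1$, and the estimates below are uniform.

*The map $T$.* Write $F=-\ln\xi_1+G$, and let subscripts on $G$ denote partial derivatives. With $p_F=(\xi_1v,p_2)$, the Newton equations are
$$(1+\xi_1^2G_{11})v+\xi_1G_{12}p_2=1-\xi_1G_1,\qquad\xi_1G_{12}v+G_{22}p_2=-G_2.$$
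Their solution $(v,p_2)$ extends analytically to a neighborhood of $\xi=(0,1)$. Up to a constant,
$$G=-(\nu-1)\ln\xi_2-(X-\nu+1)\frac{\xi_1}{\xi_2}+\psi(\xi_2-\xi_1)+O(\xi_1^2),$$
with an analytic remainder. At $\xi=(\rho,1+\rho)$ this gives
$$G_2=1+X\rho+O(\rho^2),\quad G_{22}=\Gamma-2X\rho+O(\rho^2),\quad G_{12}=X-\Gamma+O(\rho).$$
It follows that $v=1+O(\rho)$, that $\lambda_F^2=1+1/\Gamma+O(\rho)$, and that
$$p_2=-\frac1\Gamma\Bigl[1+\Bigl(2X-\Gamma+\frac{2X}\Gamma\Bigr)\rho\Bigr]+O(\rho^2).$$

On this line the Newton equations involve $\psi$ only through $\psi'(1)$ and $\psi''(1)$. So the second coordinate of $T(\rho,1+\rho)$ is an analytic function of $(\rho,\Gamma,X)$. Write it as $\delta_0+\delta_1\rho+\delta_2\rho^2+O(\rho^3)$, where
$$\delta_0=1-\frac\alpha\Gamma,\qquad\delta_1=1-\frac\alpha\Gamma\Bigl(2X-\Gamma+\frac{2X}\Gamma\Bigr).$$
Both $\delta_0$ and $\delta_1$ vanish at $(\Gamma,X)=(\alpha,\alpha/2)$. Their Jacobian there is triangular, with diagonal entries $1/\alpha$ and $-2(1+1/\alpha)$.

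Let $c=\delta_2(\alpha,\alpha/2)$ and $A=1+\alpha$. For small $r>0$, the inverse function theorem provides $(\Gamma,X)=(\alpha,\alpha/2)+O(r)$ with
$$\delta_0=cr^2,\qquad\delta_1=(A-2c)r.$$
Fix $\eta\in(0,1/2]$ with $4|c|\eta\le A$. Let $K$ be the union of
$$K_1=\{\xi:\ |\xi_1/r-1|\le\eta,\ |\xi_2-\xi_1-1|\le r^{5/2}\}$$
and its image under exchange of the coordinates.

By symmetry it suffices to consider $\xi\in K_1$. Put $x=\xi_1/r$. Then $\lambda_F(\xi)^2=1+1/\alpha+O(r)$, which is less than $\epsilon^2$ for small $r$. The point $\xi'=T(\xi)$ satisfies
$$\xi_1'=Axr+O(r^2),\qquad\xi_2'=\bigl[Ax+c(x-1)^2\bigr]r^2+O(r^{5/2}).\tag{4}$$
The bracket is at least $3A/8$, so $\xi'\in\operatorname{dom}F$.

*The map $U$.* Logarithmic homogeneity gives $\nabla^2F^0(\xi')\xi'=-\nabla F^0(\xi')$. Since $\psi'(0)=0$, we get
$$\nabla^2F(\xi')\bigl(p_F(\xi')-\xi'\bigr)=O(r).$$
Let $S=\operatorname{diag}(\xi')$. From $S\,\nabla^2F(\xi')\,S\succeq I$ and $S=O(r)$, we obtain
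$$S^{-1}\bigl(p_F(\xi')-\xi'\bigr)=O(r^2).$$
Thus each of the $\nu$ linear forms in $F^0$ has relative change $1+O(r^2)$ along $p_F(\xi')$. By (4), so does $\tau=\xi_1-\xi_2$. In particular, $\lambda_F(\xi')^2=\nu+O(r^2)>\epsilon^2$.

On the ray $\xi'+tp_F(\xi')$ we now have, uniformly in $t\ge0$,
$$(1+t)\frac{dF}{dt}=-\nu\bigl(1+O(r^2)\bigr)+\tau\psi'(\tau)\bigl(1+O(r^2)\bigr).$$
The function $\psi'$ is increasing and $\psi'(1)=\nu$. Hence the minimizer $\xi''=U(\xi')$ has $\xi_1''-\xi_2''=1+O(r^2)$. The ratio $\xi_2/\tau$ changes along the ray by a factor $1+O(r^2)$, so (4) gives
$$\frac{\xi_2''}r=1+\frac{c(x-1)^2}{Ax}+O(r^{1/2}).$$
The middle term has absolute value at most $\eta/2$. Therefore $\xi''\in\operatorname{int}K$ for small $r$.

Fix such an $r$. The conditions in (b) are open and $K$ is compact, so they survive replacing $\mu$ and the $d_l$ by nearby rationals. ∎

## 4. CONVERGENCE ANALYSIS FOR TOLERANCES UP TO ONE

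**THEOREM 1.** *Let $0<\epsilon\le1$. Every accepted pair satisfies (1), and*
$$z^*-z^j\le\Bigl(1-\theta\,\frac{q-\sqrt q}{q+n}\Bigr)^j(z^*-z^0).\tag{5}$$
*The number of linesearches made before $(y^j,z^j)$ is accepted is at most*
$$\frac1{\epsilon-\ln(1+\epsilon)}\left[\Psi(y^0,z^0)+j\Bigl(2\theta\sqrt{q/3}+\frac{q\theta^2}{2(1-\theta)}\Bigr)\right].$$

*Proof.* Lemma 1 gives (1), and (5) follows from $z^{j+1}=z^j+\theta u^j$. By (2), each linesearch lowers $\Psi$ by at least $\epsilon-\ln(1+\epsilon)$. Lemma 2 bounds the increase of $\Psi$ at each update, and $\Psi$ is nonnegative. ∎

Take $q=n$, a fixed $\epsilon\le1$, and an exactly centered start with $z^*-z^0\le2^{O(L)}$. Then $O(L/\theta)$ updates give accuracy $2^{-O(L)}$. The total number of updates and linesearches is
$$O\Bigl(\Bigl(\frac1\theta+\sqrt n+\frac{n\theta}{1-\theta}\Bigr)L\Bigr).$$
So both iteration bounds of [5] hold up to and including $\epsilon=1$.

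## 5. STALLING IN TWO VARIABLES

In this section and the next, $q=n$ and the objective is to maximize $-g$, where $g$ is the first variable. We put $\zeta=-z$ and $\gamma=1-\theta/2$. The objective term of $f$ is $-n\ln(\zeta-g)$, and an update replaces $\zeta$ by $(1-\theta)\zeta+\theta g$.

The first example is a polygon. After each update, one linesearch is stopped by the next side of the polygon. A second linesearch runs along that side and ends at a point with decrement almost 1.

Fix $\theta\in(0,1)$ and let $n\to\infty$. All implied constants in this section depend only on $\theta$, and all estimates are uniform in $j$. Put
$$\ell=\ln n,\qquad N=\lfloor n/\ell^2\rfloor,\qquad k_j=n-2-j,\qquad\bar a=1-\theta/4.$$
Define reference values, up to index $N$, by
$$\bar g_0=1,\qquad\bar\zeta_j=(1+n/k_j)\bar g_j,\qquad\bar\zeta_{j+1}=(1-\theta)\bar\zeta_j+\theta\bar g_j.$$
Then $\bar g_{j+1}/\bar g_j=\gamma+o(1)\le\bar a$. Let $a_j=(\bar g_{j-1}+\bar g_j)/2$ and $\bar h=\sum_{j=1}^Na_j=O(1)$.

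The variables are $y=(g,h)$. The first $n-2$ constraints are
$$\sigma_i=h+\sum_{l=1}^i(g-a_l)\ge0\qquad(1\le i\le N),$$
$$\sigma_*=g+\frac{h-\bar h}n\ge0\qquad(\text{repeated }n-2-N\text{ times}).$$
We also write $\sigma_0=h$. This is not a constraint, and terms arising from $\ln\sigma_0$ are to be omitted below.

Let $B$ be the logarithmic barrier of these constraints, and let $y^0=(1,0)$. Since $\sigma_i(y^0)=\Theta(i)$, both $P=-B_h(y^0)$ and $Q=B_{gh}(y^0)$ are $\Theta(\ell)$. The last two constraints are
$$\sigma_+=1/P+M(1-g)-2h\ge0,\qquad\sigma_-=1/P+M'(1-g)+h\ge0,$$
where $M=8(2\bar h+3)/\theta$ and $M'=2M+Q/P^2$. They satisfy
$$\sigma_\pm\ge1\quad\text{if }g\le1-\theta/8\text{ and }0\le h\le1+\bar h.\tag{6}$$

These choices give
$$f_h(y^0)=0,\qquad f_{gh}(y^0)=0.\tag{7}$$
Since $\sigma_i(y^0)=i+O(1)$, we also have $f_g(y^0)=n/(\zeta-1)-k_0+O(\ell)$. Hence $y^0$ is the exact center for a value $\zeta^0=\bar\zeta_0+O(\ell/n)$. This is the start.

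The feasible region is bounded. Indeed, for a recession direction $(g,h)$, the constraints $\sigma_\pm$ force $g\le0$, while $\sigma_+$ and $\sigma_*$ force $g\ge0$ when $n>M$. Then $h=0$ as well. The point $(-1/n,1+\bar h)$ is feasible, and $\sigma_+,\sigma_*\ge0$ imply $-g\le O(1/n)$. Thus
$$1/n\le z^*\le O(1/n).\tag{8}$$

*Stage $j$*, for $0\le j<N$, consists of the update at $y^j$ and the following linesearches. In describing it, we divide $g$, $\zeta$, the $a_l$, the $\sigma_i$, and $\sigma_*$ by $\bar g_j$. This does not affect the algorithm. Let $\eta=\min\{\theta,1-\theta\}/16$, and in these units let
$$\Omega_j=\{\gamma-\eta\le g\le1+\eta,\ \ 0\le\sigma_j\le1,\ \ 0\le\sigma_{j+1}\le1\}.$$
For $j=0$, replace the upper bound $1+\eta$ by $1-\theta/8$. Write
$$f=R-\ln\sigma_j-\ln\sigma_{j+1},\qquad D(g)=\frac n{\zeta-g}-\frac{k_{j+1}}g.$$

**LEMMA 5.** *Suppose that $\zeta=2\gamma+o(1)$ in the units of stage $j$. Use coordinates $(g,s)$, where $s$ is either $\sigma_j$ or $\sigma_{j+1}$. On $\Omega_j$,*
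$$R_g=D(g)+O(\ell),\quad R_s=O(\ell),\quad R_{gg}=\Theta(n),\quad R_{gs}=O(\ell),\quad R_{ss}=O(1).$$

*Proof.* The two coordinate systems differ by a fixed shear, which preserves these estimates. So take $s=\sigma_{j+1}$. We estimate $\nabla\ln\sigma$ for each constraint that occurs in $R$.

For $i=j+1+d$ with $d\ge1$, we have
$$\sigma_i=s+\sum_{l=j+2}^i(g-a_l)=dg+O(1).$$
Each summand is bounded below by a positive constant, since $a_{j+2}=\gamma\bar a+o(1)$. Hence $\nabla\ln\sigma_i=(1/g,0)+O(1/d)$.

Next,
$$\sigma_*=\Bigl(1-\frac{j+1}n\Bigr)g+\frac1n\Bigl(s-\sum_{l>j+1}a_l\Bigr),$$
so $\nabla\ln\sigma_*=(1/g,0)+O(1/n)$. These two groups contain $k_{j+1}$ constraints, and their errors sum to $O(\ell)$.

For $1\le i<j$ we have $\sigma_i=\sigma_j+\sum_{l=i+1}^j(a_l-g)$, and $a_j=\bar a/\gamma+o(1)$. Thus $\sigma_i\ge\Omega(\bar a^{\,i-j})$, while its gradient is $O(j-i)$. The norms of these vectors $\nabla\ln\sigma_i$ sum to $O(1)$.

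Finally, the points of $\Omega_j$ satisfy the hypotheses of (6) in the original units. So in the present coordinates $\nabla\ln\sigma_\pm=O((j+1)\bar g_j)=O(1)$.

The Hessian of $-\ln\sigma$ is $(\nabla\ln\sigma)(\nabla\ln\sigma)^T$, and $\zeta-g=\Theta(1)$ on $\Omega_j$. Summation gives all five estimates. ∎

Put
$$\varphi=n\Bigl(\frac1{2\gamma-\bar a}-\frac1{\bar a}\Bigr)=\Theta(n).$$
Our induction hypotheses, in the original units, are
$$|g^j/\bar g_j-1|\le\ell^{-1/2},\qquad|\zeta^j/\bar\zeta_j-1|\le\ell^{-1/2},\tag{9}$$
$$1/\varphi\le\sigma_j(y^j)/\bar g_j\le n^{-2/3}\qquad\text{if }j\ge1.\tag{10}$$

**LEMMA 6.** *Let $1<\epsilon\le\sqrt2$ and let $n$ be sufficiently large. If (9) and (10) hold for some $j<N$, then stage $j$ has exactly two linesearches. The next accepted pair has decrement $1+O(\ell/n)$, satisfies (10), and satisfies*
$$\frac{g^{j+1}}{\zeta^{j+1}}=\frac{\bar g_{j+1}}{\bar\zeta_{j+1}}+O(\ell/n).\tag{11}$$

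*Proof.* Use the units of stage $j$. After the update, $g=1+o(1)$ and $\zeta=2\gamma+o(1)$. On $\Omega_j$ we have $D'=\Theta(n)$, and $D$ vanishes at
$$g^\circ=\frac{k_{j+1}\zeta}{n+k_{j+1}}=\gamma+o(1).$$

*First linesearch.* Let $j\ge1$, and use coordinates $(g,s)$ with $s=\sigma_j$. At $y^j$, both $f_g$ and $f_{gg}$ are $\Theta(n)$. So $\lambda=\Omega(\sqrt n)$ and a linesearch is made. Write $p=(p_g,sv)$. By Lemma 5 the Newton equations have the form
$$\Theta(n)\,p_g+O(\ell s)\,v=-\Theta(n),$$
$$O(\ell s)\,p_g+(1+O(s^2))\,v=1+O(\ell s).$$
Thus $p_g=-\Theta(1)$ and $v=1+o(1)$. Along the ray, $\sigma_j$ increases at rate $\Theta(s)$ per unit decrease of $g$.

For $j=0$ we again have $f_g,f_{gg}=\Theta(n)$, and (7) shows that the ray has direction $(-1,0)$. It enters $\Omega_0$ at $g=1-\theta/8$.

In both cases $\sigma_{j+1}$ vanishes on the ray at $g=\bar a+o(1)$. Within $\Omega_j$, the derivative of $f$ along the ray with respect to $-g$ is
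$$-D(g)+O(\ell)+\frac{1-o(1)}{\sigma_{j+1}}.$$
Here $D(g)=\Theta(n)$, so the derivative is negative until $\sigma_{j+1}=O(1/n)$. By convexity, the linesearch ends at a point $\tilde y$ with
$$g=\bar a+o(1),\qquad\sigma_{j+1}=\frac{1+o(1)}\varphi.\tag{12}$$
For $j\ge1$ we also have $1/\varphi\le\sigma_j(y^j)\le\sigma_j(\tilde y)=O(n^{-2/3})$.

*The point $\tilde y$ is rejected.* From now on use coordinates $(g,s)$ with $s=\sigma_{j+1}$, so that $\sigma_j=s-g+a_{j+1}$. For $j\ge1$,
$$\lambda\ge\frac{f_g}{\sqrt{f_{gg}}}=\frac{1+\sigma_jR_g}{\sqrt{1+\sigma_j^2R_{gg}}}\ge2-o(1)>\epsilon.$$
For $j=0$, the quotient $f_g/\sqrt{f_{gg}}$ is $\Theta(\sqrt n)$.

*Second linesearch.* Let $d=y^j-\tilde y$. Both coordinates of $d$ equal $\theta/4+o(1)$. The first linesearch was exact, so the Newton direction at $\tilde y$ satisfies $p^THd=0$. For $j\ge1$, put
$$\omega=\frac{\sigma_j(\tilde y)-\sigma_j(y^j)}{\sigma_j(\tilde y)^2}\in[0,\varphi],$$
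and for $j=0$ put $\omega=0$. Lemma 5 and (12) give
$$Hd=\bigl(\Theta(n)+\omega,\ \Theta(n^2)-\omega\bigr).$$
Therefore $p$ is parallel to $(-1,\vartheta)$ for some $\vartheta=\Theta(1/n)$. The derivative of $f$ in this direction is
$$-R_g+\vartheta R_s-\frac\vartheta s-\frac{1+\vartheta}{\sigma_j}.\tag{13}$$
It is negative at $\tilde y$, so $p$ is a positive multiple of $(-1,\vartheta)$.

Until $g=\gamma-\eta$, this ray stays in $\Omega_j$, and $s$ increases but remains $\Theta(1/n)$. For $|g-\gamma|\le\eta$, expression (13) equals $-D(g)+O(\ell)$. Hence the linesearch ends at $g=g^\circ+O(\ell/n)$, which gives (11). Passing to the units of the next stage divides $s$ by $\gamma+o(1)$, so (12) gives (10) for $j+1$.

*The new point is accepted.* At this point $\sigma_j=\Theta(1)$, so
$$f_s=-1/s+O(\ell),\quad f_{ss}=s^{-2}+O(1),\quad f_{gs}=O(\ell),\quad f_{gg}=\Theta(n).$$
Exactness of the linesearch gives $f_g=\vartheta f_s=O(1)$. Consequently
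$$\lambda^2=\frac{f_g^2}{f_{gg}}+\frac{(f_s-f_{gs}f_g/f_{gg})^2}{f_{ss}-f_{gs}^2/f_{gg}}=1+O(\ell/n)<\epsilon^2.\qquad∎$$

**THEOREM 2.** *Fix $0<\theta<1$ and $\epsilon>1$. For arbitrarily large $n$, there is a problem with two variables, $n$ constraints, and a bounded feasible region, with the following property. The algorithm with $q=n$, started at a certain exact center with $z^*-z^0\le3$, satisfies*
$$u^j\le2(1-\theta/4)^j\qquad\text{and}\qquad z^*-b^Ty^j>1/n$$
*for all $j\le n/(\epsilon\ln n)^2$.*

*Proof.* First let $\epsilon\le\sqrt2$. We show by induction that (9) and (10) hold for all $j\le N$. They hold at the start, and so does the relation (11) for $g^0/\zeta^0$.

Suppose that they hold through index $j<N$. Lemma 6 gives (10) for $j+1$, and gives (11) for all stages so far. For $i\le j$ we therefore have
$$\frac{\zeta^{i+1}}{\zeta^i}=1-\theta+\theta\frac{g^i}{\zeta^i}=\frac{\bar\zeta_{i+1}}{\bar\zeta_i}+O(\ell/n).$$
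Multiplying these relations gives
$$\zeta^{j+1}/\bar\zeta_{j+1}=1+O(N\ell/n)=1+O(1/\ell).$$
By (11) the same estimate holds for $g^{j+1}/\bar g_{j+1}$. This proves (9) for $j+1$ when $n$ is large.

Now (9) gives $u^j=(1+o(1))\bar g_j\le2\bar a^j$ and $b^Ty^j=-g^j<0$. Together with (8) and $\zeta^0=2+o(1)$, this proves the assertions for all $j\le N$.

For general $\epsilon>1$, take $W=\lceil\epsilon^2\rceil-1$, so that $1<\epsilon^2/W\le2$. Apply Lemma 3 to the example for tolerance $\epsilon/\sqrt W$, which has $n_0$ constraints, say. The new problem has $n=Wn_0$ constraints, and $n/(\epsilon\ln n)^2\le n_0/\ln^2n_0$. ∎

For $\epsilon\le1$, inequality (5) gives accuracy $1/n$ on these problems after $O(\ln n)$ updates. Lemma 6 also shows how abrupt the change is: the failure already occurs at $\epsilon=1+C(\ln n)/n$, with $C$ depending only on $\theta$.

## 6. CONVERGENCE TO A NONOPTIMAL VERTEX

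The polygon uses up one side per update. To obtain a failure that lasts forever, we place the trapping region of Lemma 4 in the cross section of a cone.

Let $9/10<\theta<1$ and $2-\theta<\epsilon^2<4$. Put $\alpha=1/(1-\theta)$, so that $\alpha>10$ and $1+1/\alpha=2-\theta$. Fix $F$ and $K$ from Lemma 4, and fix a rational point $\xi^0\in\operatorname{int}K$. Again $n\to\infty$, and implied constants may depend on all these fixed objects.

The variables are $y=(g,w)\in\mathbb R\times\mathbb R^2$. With $\tilde g=g+(w_1+w_2)/n^2$, the first $n-2$ constraints are
$$c_i\tilde g+a_i^Tw\ge0\quad(1\le i\le m),\qquad\tilde g\ge0\quad(\text{repeated }n-m-2\text{ times}).$$
Let $B$ be their logarithmic barrier. Put
$$y^0=(1,\xi^0),\qquad a_0=\nabla_wB(y^0)=\nabla F(\xi^0)+o(1),\qquad J=\lfloor n^{1/4}\rfloor.$$
The last two constraints are
$$\sigma_+=1+J(1-g)+2a_0^T(w-g\xi^0)\ge0,$$
$$\sigma_-=1+(2J+1)(1-g)-a_0^T(w-g\xi^0)\ge0.$$

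**LEMMA 7.** *For large $n$, the feasible region is bounded and the origin is a nonoptimal vertex. The point $y^0$ is the center for $\zeta^0=1+n/(n-3J-3)$. After the first update, the Newton direction is a positive multiple of $-y^0$.*

*Proof.* The origin is feasible, and the independent constraints $w_1,w_2,\tilde g\ge0$ are active there. By Lemma 4(a), small positive multiples of $(-2/n^2,1,1)$ are feasible. Their objective values are positive, so the origin is not optimal.

Let $(g,w)$ be a nonzero recession direction. The combination $\sigma_++2\sigma_-$ gives $g\le0$. Since $\tilde g\ge0$ and $w\ge0$, we may normalize $w_1+w_2=1$. Then $g$ and $\tilde g$ are $O(n^{-2})$, and $d|w_2-w_1|\le\tilde g$ gives $w=(1/2,1/2)+O(n^{-2})$. The linear part of $\sigma_+$ in this direction is therefore $\nabla F(\xi^0)^T(1,1)^T+o(1)$. This is negative by Lemma 4(a), a contradiction.

At $y^0$ we have $\nabla_wf=a_0-2a_0+a_0=0$. Logarithmic homogeneity gives $(y^0)^T\nabla B=-(n-2)$ and $\nabla^2B\,y^0=-\nabla B$. Hence
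$$f_g=(y^0)^T\nabla f=\frac n{\zeta-1}-(n-2)+3J+1,$$
which vanishes at $\zeta^0$ and is positive after the update. The $w$-part of $Hy^0$ is
$$-a_0-2Ja_0+(2J+1)a_0=0.$$
So after the update, $Hy^0$ and $\nabla f$ are both positive multiples of $(1,0,0)$. ∎

We next compare Newton steps for $f$ with Newton steps for $F$. At a point whose first coordinate is $\varrho\in(0,3/5]$, divide $g$, $w$, and $\zeta$ by $\varrho$. The point becomes $(1,\xi)$. Up to an additive constant,
$$f=\Phi(g)+F(w/g)+\chi(g)+E(g,w),$$
where
$$\Phi(g)=-n\ln(\zeta-g)-n\ln g,\qquad\chi(g)=2\ln g-2\ln(1-\varrho g).$$
The remainder $E$ comes from replacing $\tilde g$ by $g$, and replacing $\sigma_+/J$ and $\sigma_-/(2J+1)$ by $1-\varrho g$.

Let $1/4\le g\le5/4$, and let $w/g$ range over a fixed compact subset of $\operatorname{dom}F$. For large $n$ these points are strictly feasible. On this set the first two derivatives of $\chi$ are $O(1)$, and those of $E$ are $O(1/J)$, uniformly in $\varrho$.

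At $(1,\xi)$, the function $F(w/g)$ has $w$-gradient $\nabla F$, $w$-Hessian $\nabla^2F$, and mixed derivative $-\nabla F-\nabla^2F\,\xi$. Write the Newton direction of $f$ as $(\Delta g,\Delta w)$. Solving the $w$-rows of the Newton system and substituting in the $g$-row gives
$$\bigl(\Phi''(1)+O(1)\bigr)\Delta g=-\Phi'(1)+O(1),\tag{14}$$
$$\Delta w=\Delta g\,\xi+(1-\Delta g)\,p_F(\xi)+o(1)\,(1+|\Delta g|).\tag{15}$$
In particular, if $\zeta=2+O(1/n)$, then $\Phi'(1)=O(1)$ and $\Phi''(1)=\Theta(n)$. In that case
$$\Delta g=O(1/n),\qquad\Delta w=p_F(\xi)+o(1),\qquad\lambda^2=\lambda_F(\xi)^2+o(1).\tag{16}$$

**LEMMA 8.** *Let $n$ be sufficiently large, and suppose that an accepted pair satisfies*
$$0<g\le3/5,\qquad w/g\in K,\qquad|\zeta/g-2|\le n^{-1/2}.\tag{17}$$
*Then the update is followed by exactly two linesearches. The next accepted pair satisfies (17), and its value of $g$ is at most $3/5$ of the previous one.*

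*Proof.* Rescale the point to $(1,\xi)$. For $\xi\in K$, the segments from $\xi$ to $T(\xi)$ and from $T(\xi)$ to $U(T(\xi))$, slightly prolonged, lie in one compact subset of $\operatorname{dom}F$. So the estimates below are uniform over all pairs satisfying (17).

*First linesearch.* After the update, $\zeta=1+1/\alpha+o(1)=2\gamma+o(1)$. Thus
$$\Phi'(1)=n(\alpha-1+o(1)),\qquad\Phi''(1)=n(\alpha^2+1+o(1)).$$
The decrement is $\Omega(\sqrt n)$, and (14) gives
$$\Delta g=-\frac{\alpha-1}{\alpha^2+1}+o(1).$$
The ray reaches $g=\zeta/2$ at step length $(\alpha^2+1)/(2\alpha)+o(1)$. The product of this length and $1-\Delta g$ is $\alpha\gamma+o(1)$, because $\gamma=(\alpha+1)/(2\alpha)$. By (15), the point reached is
$$\gamma\,\bigl(1,\ \xi+\alpha p_F(\xi)\bigr)+o(1)=\gamma\,(1,T(\xi))+o(1).$$

Near this point, the derivative of $f$ along the ray is $\Phi'(g)\Delta g+O(1)$. Since $\Phi'(\zeta/2)=0$ and $\Phi''=\Theta(n)$, the linesearch ends with
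$$\zeta/g=2+O(1/n),\qquad w/g=T(\xi)+o(1).$$
By (16) and Lemma 4(b), this point is rejected.

*Second linesearch.* Rescale again. By (16), $g$ changes by $O(1/n)$ over bounded step lengths, so $\Phi+\chi$ contributes $O(1/n)$ to the derivative along the ray. On the prolonged segment, that derivative therefore converges uniformly to the derivative of $F$ along its Newton ray from $T(\xi)$.

The latter derivative is strictly increasing and vanishes at $U(T(\xi))$. Hence the linesearch ends with
$$\zeta/g=2+O(1/n),\qquad w/g=U(T(\xi))+o(1).$$
The compact set $U(T(K))$ lies in $\operatorname{int}K$, so $w/g\in K$ for large $n$. By (16) and Lemma 4(b), the point is accepted. The two linesearches multiply $g$ by $\gamma+o(1)$, and $\gamma<0.55$. ∎

**THEOREM 3.** *Let $9/10<\theta<1$ and $\epsilon>\sqrt{2-\theta}$. There is a problem with three variables, rational data, and a bounded feasible region on which the algorithm with $q=n$, started at a certain exact center, converges to a nonoptimal vertex. The same holds for all starting pairs in a neighborhood of that start. For every $t$ the algorithm terminates, with an error exceeding a positive constant independent of $t$.*

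*Proof.* First let $\epsilon^2<4$, and take the problem above with $n$ large. After the first update, $\zeta=2\gamma+o(1)$. On the ray of points $gy^0$, the potential is, up to a constant,
$$-n\ln(\zeta-g)-(n-2)\ln g-\ln\bigl(1+J(1-g)\bigr)-\ln\bigl(1+(2J+1)(1-g)\bigr).$$
Its first two derivatives at $g=1$ are $\Theta(n)$, so a linesearch is made. By Lemma 7 it follows this ray.

For $1/4\le g\le3/4$ the derivative is $n/(\zeta-g)-n/g+O(1)$. The linesearch therefore ends at $g=\zeta/2+O(1/n)$, with $w/g=\xi^0$. By (16) the decrement there is less than $\epsilon$, and the pair lies in the interior of the set (17). By continuity, the same is true for all nearby starting pairs.

Lemma 8 now applies at every later update. Hence $g^j\to0$ geometrically, while $w^j/g^j$ and $\zeta^j/g^j$ stay bounded. So $y^j\to0$ and $u^j\to0$, and the algorithm terminates for every $t$. Every accepted point has $b^Ty^j=-g^j<0$, whereas $z^*>0$ by Lemma 7. The error always exceeds $z^*$.

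If $\epsilon^2\ge4$, put $W=\lfloor\epsilon^2/2\rfloor$. Then $2\le\epsilon^2/W<3$, and Lemma 3 reduces the claim to the case just proved. ∎

## 7. CONCLUDING REMARKS

Take the example of Theorem 3 for $\epsilon=\sqrt2$ and repeat it $W$ times. It then fails with tolerance $\sqrt{2W}$, which is a fixed multiple of $\sqrt n$. This is the order of tolerance at which the counting argument of Section 1 gives $O(\sqrt n)$ linesearches per update.

The failure can be prevented by also requiring $v_i\le1$ for all $i$ before an update. For $\epsilon<\sqrt q$, this says that the primal estimate of [5, Section 5] is feasible. The proof of Lemma 1 then gives (1) with denominator $q-\epsilon\sqrt q$. However, a rejected point is now only known to have $\lambda>1$, so (2) again guarantees only a constant decrease.

Two cases remain open. For $\theta\le9/10$, Theorem 2 refutes (1) and (5) for every $\epsilon>1$, but its stall is finite. It does not exclude eventual convergence, or a bound of $O(L)$ updates. Also, both examples keep $\theta$ fixed as $n$ grows, so they do not decide whether a tolerance above 1 is safe when $\theta$ has order $1/\sqrt n$.
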